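\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Integrability and $\Lambda_p$ Style Bounds]{How Much Integrability Do $\Lambda_p$ Style Bounds Close to $L^2$ Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\varphi_i)_{i=1}^n$ be an orthogonal system and let $\rho\geq\alpha>0$. For uniformly bounded systems, Burstein found subsystems of logarithmic density whose $\ell^2\to L^2(\log L)^\alpha$ constant is $O((\log\log n)^{\alpha/2})$. We ask what remains of this if we only assume
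$$
\E\left[|\varphi_i|^2e^{\omega(\log_+|\varphi_i|)}\right]\leq 1,\qquad \|\varphi_i\|_\infty\leq n,
$$
where $\omega$ is concave and unbounded and $0\leq\omega(x)\leq x$. The subsystem must have at least $n/\log^\rho n$ elements, but it may be chosen by any method.
\vskip 0.125in
We prove that a constant polynomial in $\log\log n$ can always be achieved if and only if $\omega(x)\geq x^\theta$ for some $\theta>0$ and all large $x$. For $\omega(x)=\min(x,x^\theta)$ with $0<\theta<1$, the exponent of $\log\log n$ lies between $\frac{\alpha}{2\theta}-\frac12$ and $\frac{\alpha}{2\theta}$. No bound in a Zygmund space $L^2(\log L)^\beta$ suffices: every such subsystem can then have constant at least $\exp(c\sqrt{\log\log n})$. The tail estimate underlying Burstein's theorem survives exactly when the hypothesis implies an $L^p$ bound for some $p>2$.
\vskip 0.125in
The upper bounds come from a theorem of Talagrand. Our main result is the construction behind the lower bounds, which hold for all subsets of the given size.
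\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
All functions below are defined on a probability space $(\Omega,P)$. Logarithms are natural, $\log_+u=\max(\log u,0)$, and $\E[Z;A]$ stands for $\E[Z\one_A]$. We abbreviate
$$
L_n:=\log\log n.
$$
The Luxemburg norm of a Young function $\Phi$ is $\|f\|_\Phi=\inf\{\kappa>0:\E\,\Phi(|f|/\kappa)\leq1\}$. For $\alpha>0$, fix a Young function $\Phi_\alpha$ that equals $u^2\log^\alpha u$ beyond some $u_0\geq e$ and is a multiple of $u^2$ on $[0,u_0]$. It defines the Zygmund space $L^2(\log L)^\alpha$. Given orthogonal functions $(\varphi_i)_{i=1}^n$ and $I\subset[n]$, set
$$
\Lambda_\alpha(I):=\sup_f\|f\|_{\Phi_\alpha},\qquad T(I,t):=\sup_f\E\left[|f|^2;|f|\geq t\right].
$$
Both suprema are over $f=\sum_{i\in I}a_i\varphi_i$ with $\|a\|_2\leq1$. Thus $T(I,t)$ is the largest energy that the subsystem can place above height $t$.
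\vskip 0.125in
Bourgain \cite{Bourgain89} solved the $\Lambda(p)$-set problem by showing that, for $p>2$, any $n$ uniformly bounded orthogonal functions include $n^{2/p}$ whose $\ell^2\to L^p$ constant is bounded. Talagrand \cite{Talagrand95,Talagrand21} derived this from a selection theorem in Banach spaces, and Burstein, Iosevich and Krause \cite{BIK} recently gave a greedy proof. Ryou \cite{Ryou22} extended Bourgain's theorem to Orlicz spaces such as $L^p(\log L)^\alpha$ with $p>2$. Kashin and Limonova \cite{Kashin20} studied subsystems of logarithmic density in $L^2(\log L)^\alpha$ for bounded coefficients. For coefficients in $\ell^2$, the two closest results are the following.

\begin{theorem}[Limonova \cite{Limonova23}]
Let $\alpha>3/2$, $\rho>2$, $p>2$, and suppose $\|\varphi_i\|_p\leq1$ for all $i$. With high probability, a Bernoulli random set $I$ of density $\log^{-\rho}(n+3)$ satisfies
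$$
\Lambda_\alpha(I)\leq K(\alpha,\rho,p)\log^{\frac12+\max(\frac\alpha2-\frac\rho4,\frac14)}(n+3).
$$
\end{theorem}

\begin{theorem}[Burstein \cite{Burstein25}]\label{thm:burstein}
Let $\alpha>0$, and suppose $\|\varphi_i\|_\infty\leq1$ for all $i$. For large $n$ there is a set $I$, found by Bernoulli selection, with $|I|\geq n/(e\log^{\alpha+1}n)$ and $\Lambda_\alpha(I)\leq K(\alpha)L_n^{\alpha/2}$.
\end{theorem}

Both theorems conclude a logarithmic gain over $L^2$, yet both assume at least a power gain. It is natural to ask whether the hypothesis can be moved close to $L^2$ as well. \emph{How much integrability must the individual functions have for some dense subsystem, chosen in any way, to obey a bound like that of Theorem \ref{thm:burstein}?} For instance, is it enough that they are bounded in $L^2(\log L)^\beta$ with $\beta$ much larger than $\alpha$? We have not found this question in the literature. We measure integrability as follows.

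\begin{definition}
A \emph{profile} is a concave, unbounded function $\omega$ on $[0,\infty)$ with $0\leq\omega(x)\leq x$. Put $\Psi_\omega(u)=u^2e^{\omega(\log_+u)}$. Let $\mathcal O_n(\omega)$ be the class of orthogonal systems $(\varphi_i)_{i=1}^n$ such that
$$
\E\,\Psi_\omega(|\varphi_i|)\leq1\quad\text{and}\quad\|\varphi_i\|_\infty\leq n\qquad(i\in[n]).
$$
\end{definition}

The profile $(p-2)x$ gives $L^p$ for $2<p\leq3$, and $\beta\log(1+x/\beta)$ gives $L^2(\log L)^\beta$. The profiles $\min(x,x^\theta)$ with $0<\theta<1$ lie in between. The condition $\|\varphi_i\|_\infty\leq n$ is automatic on a space with at most $n^2$ equally likely points. It excludes a trivial obstruction described in Remark \ref{rem:blocks}.
\vskip 0.125in
Fix $\rho\geq\alpha>0$, and call $I\subset[n]$ \emph{dense} if $|I|\geq n/\log^\rho n$. The best constant that selection can guarantee is
$$
\mathcal K_n(\omega):=\sup_{(\varphi_i)\in\mathcal O_n(\omega)}\ \min_{I\text{ dense}}\Lambda_\alpha(I).
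$$

\begin{theorem}\label{thm:orlicz}
Let $\omega$ be a profile and $\rho\geq\alpha>0$. Below, $n$ is large and $c,C>0$ depend only on $\omega,\alpha,\rho$.
\begin{enumerate}
\item We have $\mathcal K_n(\omega)\leq L_n^{O(1)}$ if and only if there is $\theta>0$ such that $\omega(x)\geq x^\theta$ for all large $x$.
\item If $\omega(x)=\min(x,x^\theta)$ with $0<\theta<1$, then
$$
c\,L_n^{-\frac12}\left(\frac{L_n}{\log L_n}\right)^{\frac{\alpha}{2\theta}}\leq\mathcal K_n(\omega)\leq C\,L_n^{\frac{\alpha}{2\theta}}.
$$
\item If $\omega(x)=O(\log x)$ as $x\to\infty$, then $\mathcal K_n(\omega)\geq\exp(c\sqrt{L_n})$.
\end{enumerate}
\end{theorem}

In particular, the bound $O(L_n^{\alpha/2})$ fails under every Zygmund hypothesis, and it fails in part (2) whenever $\theta<\alpha/(\alpha+1)$.
\vskip 0.125in
Theorem \ref{thm:burstein} rests on the fact that little energy lies above a height that is a power of $\log n$. For this property the threshold is exactly Limonova's $L^p$ hypothesis. Let $H_n(\omega)$ be the infimum of the $x>0$ such that every system in $\mathcal O_n(\omega)$ has a dense set $I$ with $T(I,e^x)\leq\log^{-\rho/2}n$.

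\begin{theorem}\label{thm:height}
Let $\omega$ be a profile and $\rho>0$. Then $H_n(\omega)=O(L_n)$ if and only if there is $p>2$ such that $\omega(x)\geq(p-2)x$ for all $x$. If $\omega(x)=\min(x,x^\theta)$ with $0<\theta<1$, then for large $n$,
$$
c(\theta,\rho)\left(L_n/\log L_n\right)^{1/\theta}\leq H_n(\omega)\leq C(\theta,\rho)\,L_n^{1/\theta}.
$$
\end{theorem}

\begin{remark}
The lower bound in \cite{Burstein25} concerns Bernoulli sets. A classical lower bound for arbitrary sets is Bourgain's observation that a dense set of Walsh functions contains a large coset (see the appendix of \cite{GMPT}). Both use uniformly bounded systems, and by Theorem \ref{thm:upper} such systems cannot force concentration above heights $\log^{O(1)}n$. Our lower bounds therefore need a different source of concentration.
\end{remark}

\begin{remark}
The two equivalences above are exact, but we do not determine every rate. The bounds in Theorem \ref{thm:orlicz}(2) differ by a factor $L_n^{1/2+o(1)}$. For Zygmund profiles, our upper bound \eqref{eq:upperK} is a power of $\log n$, which is much larger than the lower bound in part (3).
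\end{remark}

\section{Results}
We begin with the tools that we quote. We then prove our main result, Theorem \ref{thm:main}, which constructs systems all of whose dense subsystems span a highly concentrated function. Next, Theorem \ref{thm:upper} uses Bernoulli selection to limit how far any such construction can go. The last subsection deduces Theorems \ref{thm:orlicz} and \ref{thm:height}. The letter $K$ denotes an absolute constant whose value may change, while constants with subscripts stay fixed.

\subsection{Definitions and Theorems in Banach Spaces and Probability}
A norm is \emph{$2$-convex} with constant $\eta>0$ if $\|(g+h)/2\|\leq1-\eta\|g-h\|^2$ whenever $\|g\|,\|h\|\leq1$. For $1<q\leq2$, the norm of $L^q$ satisfies (see \cite{BCL})
\begin{equation}\label{eq:bcl}
\left\|\frac{g+h}2\right\|_q^2+(q-1)\left\|\frac{g-h}2\right\|_q^2\leq\frac{\|g\|_q^2+\|h\|_q^2}2.
\end{equation}
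A \emph{Bernoulli set of density $\delta$} contains each element of $[n]$ independently with probability $\delta$. The following is the case $p=q=2$ of \cite[Theorem 19.3.1]{Talagrand21}, which is also the main tool of \cite{Burstein25}.

\begin{theorem}[Talagrand]\label{thm:tal}
Let $X$ be a real Banach space whose dual norm is $2$-convex with constant $\eta$. Let $x_1,\dots,x_n\in X$ and $S=\max_i\|x_i\|$. Let $C,\varepsilon>0$ and $B=\max(C,K(\eta)S^2\log n)$. If $J$ is a Bernoulli set of density $\delta\leq S^2/(B\varepsilon n^\varepsilon)\leq1$, then
$$
\E\sup\Big\{\sum_{i\in J}x^*(x_i)^2:\ \|x^*\|\leq1,\ \sum_{i=1}^nx^*(x_i)^2\leq C\Big\}\leq\frac{K(\eta)S^2}{\varepsilon}.
$$
\end{theorem}

Let $Z_j$ be finitely many independent symmetric real random variables. We use Rosenthal's inequality \cite{Rosenthal}, for $2\leq p\leq3$, and L\'evy's inequality \cite[Proposition 2.3]{LT}:
\begin{gather}
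\E\Big|\sum_jZ_j\Big|^p\leq K\Big(\sum_j\E Z_j^2\Big)^{p/2}+K\sum_j\E|Z_j|^p,\label{eq:ros}\\
P\Big(\max_j|Z_j|\geq u\Big)\leq2P\Big(\Big|\sum_jZ_j\Big|\geq u\Big).\label{eq:levy}
\end{gather}

A profile $\omega$ is strictly increasing and $1$-Lipschitz, and $\omega(x)/x$ is non-increasing. Hence $\Psi_\omega(u)/u^2$ is non-decreasing, and for all $u\geq0$ and $x>0$,
\begin{equation}\label{eq:psi}
\Psi_\omega(2u)\leq8\Psi_\omega(u),\qquad u^2\leq\Psi_\omega(u)\leq u^2+u^4,\qquad\Psi_\omega(u)\leq e^{\omega(x)}u^2+u^{2+\omega(x)/x}.
\end{equation}
For the last inequality, treat $u\leq e^x$ and $u>e^x$ separately.

\subsection{Main Result}
The construction has two parts. In the analytic part, we take $k$ independent variables and form all products that omit $d$ of them. The logarithm of the height at which one product carries its energy fluctuates by $\sqrt k$. For the normalized sum of the products it fluctuates by $\sqrt{kd}$. Summing independent copies then lowers all heights by a common factor, until the products are nearly flat while their sum is still concentrated. In the combinatorial part, we arrange many copies of this family so that every dense set contains most of one copy.
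\vskip 0.125in
Let $h$ equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ with probability $2/3$, so that $\E h=0$ and $\E h^2=1$. For integers $1\leq d<k$, put
$$
r=k-d,\qquad\mathcal S=\{S\subset[k]:|S|=r\},\qquad s=|\mathcal S|=\binom kd\geq k.
$$
Let $h_1,\dots,h_k$ be independent copies of $h$, and set
$$
h_S=\prod_{l\in S}h_l,\qquad F=s^{-1/2}\sum_{S\in\mathcal S}h_S.
$$

\begin{lemma}\label{lem:products}
For $S\in\mathcal S$ and $\gamma\geq0$, we have $\E|h_S|^{2+\gamma}\leq2^{\gamma k/6}e^{\gamma^2k/16}$. Moreover, there is an absolute constant $c_0\in(0,1/4)$ such that, if $d\leq c_0k$, then
$$
\E\left[F^2;\ |F|\geq c_02^{k/6}e^{c_0\sqrt{kd}}\right]\geq c_0.
$$
\end{lemma}

\begin{proof}
Let $G=h_1\cdots h_k$, and define the probability measure $d\nu=G^2dP$. Under $\nu$, the variables $\xi_l=1/h_l$ are independent. Each equals $1/\sqrt2$ with probability $2/3$ and $-\sqrt2$ with probability $1/3$, so it has mean $0$ and variance $1$. Checking both values gives
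$$
\xi_l^2=1-\frac{\xi_l}{\sqrt2},\qquad\log|h_l|=\frac{\log2}6+b_0\xi_l,\qquad\text{where }b_0=\frac{\sqrt2\log2}3.
$$
The two values of $\log|h_l|$ differ by $\log2$. Hoeffding's lemma therefore gives
$$
\E|h_l|^{2+\gamma}=\E_\nu e^{\gamma\log|h_l|}\leq2^{\gamma/6}e^{\gamma^2(\log2)^2/8}\leq2^{\gamma/6}e^{\gamma^2/16},
$$
and the first claim follows by independence.

For the second claim, assume $d\leq k/4$. Let $W=\sum_l\xi_l$, and consider the Krawtchouk polynomials
$$
Q_j=\binom kj^{-1/2}\sum_{|D|=j}\ \prod_{l\in D}\xi_l.
$$
They are orthonormal in $L^2(\nu)$, and
\begin{equation}\label{eq:factor}
F=GQ_d,\qquad|G|=2^{k/6}e^{b_0W}.
\end{equation}
The identity for $\xi_l^2$ yields the usual three-term recurrence, with $Q_{-1}=0$:
$$
WQ_j=\sqrt{(j+1)(k-j)}\,Q_{j+1}-\frac j{\sqrt2}\,Q_j+\sqrt{j(k-j+1)}\,Q_{j-1}.
$$
Let $Y=W+d/\sqrt2$, and define the probability measure $d\mu=Q_d^2\,d\nu=F^2dP$. By the recurrence,
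$$
\E_\mu Y=0,\qquad\E_\mu Y^2=(d+1)(k-d)+d(k-d+1)\geq kd.
$$
For $|j-d|\leq1$, each of the three coefficients of $YQ_j$ has modulus at most $\sqrt{3kd}$. Hence
$$
(\E_\mu Y^4)^{1/2}=\|Y^2Q_d\|_{L^2(\nu)}\leq27kd.
$$
Since $Y$ has mean zero, H\"older's inequality gives
$$
2\,\E_\mu Y_+=\E_\mu|Y|\geq\frac{(\E_\mu Y^2)^{3/2}}{(\E_\mu Y^4)^{1/2}}\geq\frac{\sqrt{kd}}{27}.
$$
Also $\E_\mu Y_+^2\leq27kd$. By the Paley--Zygmund inequality, $\mu(Y\geq2c_1\sqrt{kd})\geq2c_1$ for an absolute constant $c_1\in(0,1/2)$.

If $d\leq c_1^2k$, then $d\leq c_1\sqrt{kd}$, so $\mu(W\geq c_1\sqrt{kd})\geq2c_1$. The definition of $\mu$ gives $\mu(Q_d^2<c_1)\leq c_1$. By \eqref{eq:factor},
$$
\mu\left(|F|\geq\sqrt{c_1}\,2^{k/6}e^{b_0c_1\sqrt{kd}}\right)\geq c_1.
$$
We may take $c_0=b_0c_1^2$.
\end{proof}

From now on $\zeta:=c_0/32$. Given $M\geq1$, let $h_{l,j}$ ($l\in[k]$, $j\in[M]$) be copies of $h$ and let $\epsilon_1,\dots,\epsilon_M$ be uniform random signs, all independent. Define the orthonormal functions
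$$
g_S=\frac1{\sqrt M}\sum_{j=1}^M\epsilon_j\prod_{l\in S}h_{l,j}\qquad(S\in\mathcal S).
$$

\begin{lemma}\label{lem:flat}
There are absolute constants $K_0,K_1\geq2$ with the following property. Let $\omega$ be a profile, and let $x$ and $v=\omega(x)$ satisfy $1\leq v\leq x/K_0$. Then one can choose $k,d,M$ with $s\leq(x/v)^{K_1v}$ so that:
\begin{enumerate}
\item For all $S\in\mathcal S$, we have $\|g_S\|_\infty\leq2^k$ and $\E\,\Psi_\omega(|g_S|)\leq K_1$.
\item If $\mathcal S'\subset\mathcal S$ and $|\mathcal S'|\geq(1-\zeta)s$, then $f=s^{-1/2}\sum_{S\in\mathcal S'}g_S$ satisfies
$$
\E\left[f^2;|f|\geq e^{2x}\right]\geq\zeta.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Set
$$
A=5/c_0,\qquad k=\lceil x^2/v\rceil,\qquad d=\lceil A^2v\rceil,\qquad M=\lceil2^{k/3}e^{4x}\rceil.
$$
We have $x\geq K_0$, $k\geq K_0x$ and $d/k\leq2A^2/K_0^2$. So if $K_0$ is large, then
$$
d\leq c_0k,\qquad M\leq2^k,\qquad c_0e^x\geq2\sqrt2.
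$$
Also $ek/d\leq(x/v)^2$, which gives $s\leq(ek/d)^d\leq(x/v)^{4A^2v}$.
\vskip 0.125in
We prove (1). First, $|g_S|\leq\sqrt M\,2^{k/2}\leq2^k$. Write $g_S=\sum_jX_j$ with $X_j=M^{-1/2}\epsilon_j\prod_{l\in S}h_{l,j}$, and let $\gamma=v/x$. By Lemma \ref{lem:products},
$$
\sum_j\E|X_j|^{2+\gamma}\leq M^{-\gamma/2}2^{\gamma k/6}e^{\gamma^2k/16}\leq e^{-2v+v/8}\leq e^{-v}.
$$
Split $g_S=g'+g''$, where $g'=\sum_jX_j\one_{|X_j|\leq1}$. Both parts are sums of independent symmetric variables. Expanding the fourth power gives $\E(g')^4\leq4$, so $\E\,\Psi_\omega(|g'|)\leq5$ by \eqref{eq:psi}. The last display gives $\E(g'')^2\leq e^{-v}$, and then \eqref{eq:ros} gives $\E|g''|^{2+\gamma}\leq K$. By \eqref{eq:psi},
$$
\E\,\Psi_\omega(|g''|)\leq e^v\,\E(g'')^2+\E|g''|^{2+\gamma}\leq K.
$$
Since $\Psi_\omega(|g_S|)\leq8\Psi_\omega(|g'|)+8\Psi_\omega(|g''|)$, this proves (1).
\vskip 0.125in
We prove (2). Let $F^*=s^{-1/2}\sum_{S\in\mathcal S}g_S$. Then $F^*=\sum_jZ_j$, where $Z_j=M^{-1/2}\epsilon_jF_j$ and the $F_j$ are independent copies of $F$. Put $t=2e^{2x}$. Since $c_0\sqrt{kd}\geq5x$,
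$$
t\sqrt M\leq2\sqrt2\cdot2^{k/6}e^{4x}\leq c_02^{k/6}e^{c_0\sqrt{kd}}.
$$
Lemma \ref{lem:products} now gives $\sum_j\E[Z_j^2;|Z_j|\geq t]\geq c_0$.

For $u\geq t$, the sum $q(u)=\sum_jP(|Z_j|\geq u)$ is at most $1$, by Chebyshev's inequality. By \eqref{eq:levy},
$$
P(|F^*|\geq u)\geq\tfrac12\big(1-e^{-q(u)}\big)\geq q(u)/4.
$$
Using $\E[Z^2;|Z|\geq t]=t^2P(|Z|\geq t)+\int_t^\infty2uP(|Z|\geq u)\,du$, we obtain
$$
\E\left[(F^*)^2;|F^*|\geq t\right]\geq c_0/4=8\zeta.
$$
At each point, at least one of $|f|$ and $|F^*-f|$ is at least $|F^*|/2$. Therefore
$$
(F^*)^2\one_{|F^*|\geq t}\leq4f^2\one_{|f|\geq t/2}+4(F^*-f)^2.
$$
Orthonormality gives $\E(F^*-f)^2\leq\zeta$, and (2) follows on taking expectations.
\end{proof}

We turn to the combinatorial part. For an integer $N\geq1$, let
$$
V=\{(S,y):S\in\mathcal S,\ y\in[N]^S\},\qquad|V|=sN^r.
$$
Each $z\in[N]^k$ determines a \emph{block} $B_z=\{(S,z|_S):S\in\mathcal S\}$ of size $s$. Call $I\subset V$ \emph{thin} if $|I\cap B_z|<(1-\zeta)s$ for every $z$.

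Thin sets can be large. However, each of them lies almost entirely in one of a few sets that omit a fixed proportion of $V$. This is a statement in the style of the container theorems \cite{BMS,ST}. We prove it directly, by an iteration like that of Frieze and Kannan \cite{FK}.

\begin{lemma}\label{lem:containers}
Let $0<\sigma\leq1/4$. There is a family $\mathcal C$ of subsets of $V$, each of size at most $(1-\zeta/2)|V|$, such that $\log|\mathcal C|\leq\sigma^{-3s}|V|/N$ and every thin set $I$ satisfies $|I\setminus C|\leq2\sigma|V|$ for some $C\in\mathcal C$.
\end{lemma}

\begin{proof}
A \emph{cylinder intersection} is a set $\{S\}\times\bigcap_{l\in S}Y_l\subset V$, where membership in $Y_l\subset[N]^S$ does not depend on coordinate $l$. Their number, counting the empty set, is at most $s2^{rN^{r-1}}\leq4^{kN^{r-1}}$. Put $\kappa=2^{-s-2}\sigma^s$.

We claim that if $I$ is thin and $C\subset V$ has $|C|>(1-\zeta/2)|V|$, then some cylinder intersection $Y$ satisfies
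\begin{equation}\label{eq:step}
|C\cap Y|-\frac{|I\cap C\cap Y|}{2\sigma}\geq\kappa N^r.
\end{equation}
Choose $z\in[N]^k$ uniformly. Then $\E|B_z\setminus C|=|V\setminus C|/N^r<\zeta s/2$. By Markov's inequality, $|B_z\cap C|\geq(1-\zeta)s$ with probability at least $1/2$. By the pigeonhole principle, there are distinct $S_1,\dots,S_w\in\mathcal S$, with $w\geq(1-\zeta)s$, for which the event
$$
E_0=\{(S_j,z|_{S_j})\in C\text{ for all }j\leq w\}
$$
has probability at least $2^{-s-1}$. Let $E_j=E_{j-1}\cap\{(S_j,z|_{S_j})\in I\}$. Since $I$ is thin, $E_w$ is empty. So there is a first $j$ with $\Pr(E_j)\leq\sigma\Pr(E_{j-1})$. For this $j$ we have $\Pr(E_{j-1})\geq2\kappa$, and hence
$$
\Pr(E_{j-1})-\frac{\Pr(E_j)}{2\sigma}\geq\kappa.
$$
By averaging, we can fix the coordinates of $z$ outside $S_j$ so that this inequality holds for the conditional probabilities.

If $j'\neq j$, then $S_{j'}$ omits some $l\in S_j$, because the two sets are distinct and have equal size. The condition that $E_{j-1}$ imposes on $z|_{S_{j'}}$ thus does not involve $z_l$. Together, these conditions for $j'\neq j$ define a cylinder intersection $Y\subset\{S_j\}\times[N]^{S_j}$. The conditional probabilities of $E_{j-1}$ and $E_j$ are $|C\cap Y|/N^r$ and $|I\cap C\cap Y|/N^r$. This proves \eqref{eq:step}.
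\vskip 0.125in
Given a thin set $I$, start with $C=V$. While $|C|>(1-\zeta/2)|V|$, replace $C$ by $C\setminus Y$, with $Y$ as in \eqref{eq:step}. The removed pieces are disjoint. Each has at least $\kappa N^r$ points, and $I$ has density at most $2\sigma$ in each. So the process stops after at most $s/\kappa$ steps, with $|I\setminus C|\leq2\sigma|V|$.

Let $\mathcal C$ be the family of all resulting sets. Each is determined by a list of $\lfloor s/\kappa\rfloor$ cylinder intersections. Since $2\leq k\leq s$ and $\sigma\leq1/4$,
$$
\log|\mathcal C|\leq\frac s\kappa\,kN^{r-1}\log4\leq\frac{2k}\kappa\cdot\frac{|V|}N\leq\sigma^{-3s}\frac{|V|}N.
$$
This completes the proof.
\end{proof}

\begin{lemma}\label{lem:perm}
Let $0<\delta\leq1/2$, and set
\begin{equation}\label{eq:msigma}
m=\left\lceil\frac2\zeta\log\frac{4e^2}\delta\right\rceil,\qquad\sigma=\frac\delta{8m}.
\end{equation}
If $N\geq\sigma^{-4s}$, then there are permutations $\pi_1,\dots,\pi_m$ of $V$ with the following property. For every $I\subset V$ with $|I|\geq\delta|V|/2$, at least one of the sets $\pi_j(I)$ is not thin.
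\end{lemma}

\begin{proof}
Take $\mathcal C$ from Lemma \ref{lem:containers}. Choose the permutations independently and uniformly, and let $t=\lceil\delta|V|/4\rceil$. For fixed $C_1,\dots,C_m\in\mathcal C$, a union bound over $t$-element sets gives
$$
\Pr\Big(\Big|\bigcap_j\pi_j^{-1}(C_j)\Big|\geq t\Big)\leq\binom{|V|}t\Big(1-\frac\zeta2\Big)^{mt}\leq\Big(\frac{4e}\delta e^{-\zeta m/2}\Big)^t\leq e^{-t}.
$$
On the other hand, $\log(|\mathcal C|^m)\leq m\sigma^s|V|\leq\delta|V|/8<t$. So we can fix the permutations in such a way that all these intersections have fewer than $\delta|V|/4$ elements.

Suppose every $\pi_j(I)$ is thin. Choose $C_j\in\mathcal C$ with $|\pi_j(I)\setminus C_j|\leq2\sigma|V|$. Then $|I|<\delta|V|/4+2m\sigma|V|=\delta|V|/2$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $K_2$ with the following property. Let $\omega$ be a profile, $0<\delta\leq1/2$, $x>0$ and $v=\omega(x)$. Suppose that
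\begin{equation}\label{eq:range}
1\leq v\leq x/K_2\qquad\text{and}\qquad\log n\geq(x/v)^{K_2v}\log(1/\delta).
\end{equation}
Then there is a real-valued system in $\mathcal O_n(\omega)$ such that every $I\subset[n]$ with $|I|\geq\delta n$ satisfies
$$
T(I,e^x)\geq\frac1{K_2\log(1/\delta)}.
$$
\end{theorem}

\begin{remark}
The set on which the energy concentrates has to depend on $I$. Indeed, fix $E$ with $P(E)\leq e^{-2x}$. For a system in $\mathcal O_n(\omega)$, the Gram matrix of $(\varphi_i\one_E)$ is a contraction with diagonal at most $2e^{-\omega(x/2)}$. By the solution of the Kadison--Singer problem \cite{MSS}, some subsystem of density $\delta$ places energy only $O(\delta+e^{-\omega(x/2)})$ on $E$. Theorem \ref{thm:main} shows that this cannot in general be achieved for all such $E$ at once.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $k,d,M$ from Lemma \ref{lem:flat} and $m,\sigma$ from \eqref{eq:msigma}. Both $m$ and $\log(1/\sigma)$ are at most $K\log(1/\delta)$. Let $N_0=\lceil\sigma^{-4s}\rceil$. Since $k\leq s\leq(x/v)^{K_1v}$, condition \eqref{eq:range} with $K_2$ large gives
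$$
\log(sN_0^k)\leq Ks^2\log(1/\delta)\leq\log n.
$$
In particular, $2^k\leq n$. Let $N$ be the largest integer with $sN^r\leq n$. Then $N\geq N_0\geq2s/\delta$, so
$$
|V|=sN^r\geq n\Big(\frac N{N+1}\Big)^r\geq n\Big(1-\frac rN\Big)\geq\Big(1-\frac\delta2\Big)n.
$$
We identify $V$ with a subset of $[n]$.
\vskip 0.125in
Let $h_{l,u,j}$ ($l\in[k]$, $u\in[N]$, $j\in[M]$) be copies of $h$ and let $\epsilon_j$ be uniform signs, all independent. Define
$$
g_{(S,y)}=\frac1{\sqrt M}\sum_{j=1}^M\epsilon_j\prod_{l\in S}h_{l,y_l,j}\qquad((S,y)\in V).
$$
Distinct elements of $V$ give distinct sets $\{(l,y_l):l\in S\}$, so these functions are orthonormal. For each $z$, the functions indexed by $B_z$ have the same joint distribution as $(g_S)_{S\in\mathcal S}$.

Fix $\pi_1,\dots,\pi_m$ as in Lemma \ref{lem:perm}. Enlarge the probability space by an independent variable $U$ that is uniform on $[m]$, and set
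$$
\psi_i=g_{\pi_U(i)}\qquad(i\in V).
$$
For $i\in[n]\setminus V$, let the $\psi_i$ be further independent uniform signs. Conditioning on $U$ shows that $(\psi_i)_{i=1}^n$ is orthonormal, with $\|\psi_i\|_\infty\leq n$ and $\E\,\Psi_\omega(|\psi_i|)\leq K_1$. Since $\Psi_\omega(u)/u^2$ is non-decreasing, the functions $\varphi_i=\psi_i/\sqrt{K_1}$ form a system in $\mathcal O_n(\omega)$.
\vskip 0.125in
Let $|I|\geq\delta n$. Then $|I\cap V|\geq\delta|V|/2$. By Lemma \ref{lem:perm}, there are $j$ and $z$ such that
$$
I'=\{i\in I\cap V:\pi_j(i)\in B_z\}
$$
has between $(1-\zeta)s$ and $s$ elements. The function $f=s^{-1/2}\sum_{i\in I'}\varphi_i$ has coefficients of $\ell^2$ norm at most $1$. Conditionally on $U=j$, the function $\sqrt{K_1}f$ is distributed as in Lemma \ref{lem:flat}(2). If $K_2$ is large, then $e^x\geq\sqrt{K_1}$, and so
$$
\E\left[f^2;|f|\geq e^x\right]\geq\frac\zeta{K_1m}\geq\frac1{K_2\log(1/\delta)}.
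$$
This is the required bound on $T(I,e^x)$.
\end{proof}

\subsection{Probabilistic Upper Bound}
The next theorem is a short application of Theorem \ref{thm:tal}. For systems bounded in $L^p$, the argument is essentially that of \cite{Burstein25}, in the dual form used in \cite[Lemma 2.1]{BIK}. The only change is the choice of the Banach space.

\begin{theorem}\label{thm:upper}
Let $\omega$ be a profile, $n\geq3$ and $0<\delta\leq1$. Define $x$ by $\omega(x)=\log(\delta^{-1}\log n)$. For every system in $\mathcal O_n(\omega)$, a Bernoulli set $J$ of density $\delta$ satisfies, with probability at least $3/4$,
$$
T(J,e^{2x})\leq K\delta\qquad\text{and}\qquad\Lambda_\alpha(J)^2\leq K(\alpha)\left(1+x^\alpha+\delta\log^\alpha n\right)\quad(\alpha>0).
$$
\end{theorem}

\begin{proof}
We may assume that some $\varphi_i$ is non-zero. Let $R=\delta^{-1}\log n$ and $\lambda=e^x$. Since $\omega(x)\leq x$, we have $\lambda\geq R$. Let $X$ be $L^2(\Omega)$, viewed as a real space, with the norm
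$$
\|f\|_X^2=\inf\left\{\lambda^{-1}\|f_1\|_4^2+R\|f_2\|_2^2:f=f_1+f_2\right\}.
$$
Under the pairing $\operatorname{Re}\langle g,f\rangle$, the dual norm is given by $\|g\|_{X^*}^2=\lambda\|g\|_{4/3}^2+R^{-1}\|g\|_2^2$. By \eqref{eq:bcl}, it is $2$-convex with constant $\eta=1/24$. We also have
$$
\E\left[|\varphi_i|^4;|\varphi_i|\leq\lambda\right]\leq\lambda^2,\qquad\E\left[|\varphi_i|^2;|\varphi_i|>\lambda\right]\leq e^{-\omega(x)}=1/R.
$$
Hence $S^2:=\max_i\|\varphi_i\|_X^2\leq2$.

We claim that, with probability at least $3/4$, every $g\in L^2$ satisfies
\begin{equation}\label{eq:dual}
\sum_{i\in J}|\langle g,\varphi_i\rangle|^2\leq K\Big(\|g\|_{X^*}^2\log n+\delta\sum_{i=1}^n|\langle g,\varphi_i\rangle|^2\Big).
\end{equation}
This is trivial if $\delta>1/(eK(\eta))$. Otherwise, apply Theorem \ref{thm:tal} with $\varepsilon=1/\log n$ and $C=S^2\log n/(e\delta)$, so that $B=C$ and $S^2/(B\varepsilon n^\varepsilon)=\delta$. By Markov's inequality, the supremum in that theorem is at most $4K(\eta)S^2\log n$ with probability at least $3/4$. Homogeneity then gives \eqref{eq:dual} with real parts in place of the inner products. Applying this to $g$ and $\sqrt{-1}\,g$ proves the claim.
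\vskip 0.125in
Let $f=\sum_{i\in J}a_i\varphi_i$ with $\|a\|_2\leq1$, and let $g=f\one_{|f|\geq\lambda^2}$. The support of $g$ has measure at most $\lambda^{-4}$, so $\|g\|_{4/3}^2\leq\lambda^{-2}\|g\|_2^2$ by H\"older's inequality. Thus $\|g\|_{X^*}^2\log n\leq2\delta\|g\|_2^2$. By Cauchy--Schwarz, \eqref{eq:dual} and Bessel's inequality,
$$
\|g\|_2^4=|\langle g,f\rangle|^2\leq\sum_{i\in J}|\langle g,\varphi_i\rangle|^2\leq K\delta\|g\|_2^2.
$$
This is the first assertion. Since $\|f\|_\infty\leq n^{3/2}$, it implies
$$
\E\left[|f|^2\log^\alpha(e+|f|)\right]\leq\log^\alpha(e+e^{2x})+K\delta\log^\alpha(e+n^{3/2}).
$$
The second assertion follows, because $\Phi_\alpha(u/\kappa)\leq K(\alpha)\kappa^{-2}u^2\log^\alpha(e+u)$ for $\kappa\geq1$.
\end{proof}

\begin{remark}\label{rem:blocks}
A much simpler example explains our standing assumptions, and it shows how the problem for Bernoulli sets differs from ours. Let $b\geq e^{\omega(x)}$ be an integer. Take independent symmetric variables $w_0,\dots,w_{b-1}$, where $|w_0|=e^x$ with probability $e^{-2x}$, $w_0=0$ otherwise, and the other $w_j$ are signs. The functions
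$$
\varphi_l=b^{-1/2}\sum_{j=0}^{b-1}e^{2\pi\sqrt{-1}\,jl/b}\,w_j\qquad(l\in[b])
$$
are orthonormal, and $\E\,\Psi_\omega(|\varphi_l|)\leq K$ by \eqref{eq:psi}. Given $w_0$, the normalized sum over $I\subset[b]$ has conditional expectation $\sqrt{|I|/b}\,w_0$. So $\Lambda_\alpha(I)^2\geq c(\alpha)x^\alpha|I|/b$ for large $x$.

With $b=n$, a Zygmund profile allows $x$ to be a power of $n$, which is why we bound $\|\varphi_i\|_\infty$. The choice $b=n$ and $x=\log n$ shows why we assume $\rho\geq\alpha$.

Now let $\omega(x)=\min(x,x^\theta)$, $b=\lfloor\sqrt{\log n}\rfloor$ and $x=(\log b)^{1/\theta}$. Take $\lfloor n/b\rfloor$ independent copies of the family. A Bernoulli set of density $\delta=\log^{-\rho}n$ contains a whole copy with probability tending to one. Thus the order $L_n^{\alpha/(2\theta)}$ is exact for Bernoulli selection. This example is avoided by choosing $\lceil\delta b\rceil$ indices from each copy, since the copies of $w_0$ then receive total energy at most $\delta+1/b$.
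\end{remark}

\subsection{The Integrability Thresholds}

\begin{proof}[Proof of Theorems \ref{thm:orlicz} and \ref{thm:height}]
Let $n$ be large and $\delta=\log^{-\rho}n$. By Chebyshev's inequality, a Bernoulli set of density $2\delta$ is dense with probability tending to one. Theorem \ref{thm:upper} therefore gives
\begin{equation}\label{eq:upperK}
H_n(\omega)\leq2\,\omega^{-1}\big((1+\rho)L_n\big),\qquad\mathcal K_n(\omega)\leq K(\alpha)\left[\omega^{-1}\big((1+\rho)L_n\big)\right]^{\alpha/2}.
\end{equation}
The second bound uses $\rho\geq\alpha$. This proves all the upper bounds, as well as the sufficiency of the two conditions on $\omega$.
\vskip 0.125in
For the lower bounds, suppose that $x$ is large and that $v=\omega(x)$ satisfies
\begin{equation}\label{eq:check}
1\leq v\leq x/K_2,\qquad K_2\,v\log(x/v)\leq L_n/2.
\end{equation}
Since $\log(1/\delta)=\rho L_n\leq\sqrt{\log n}$, condition \eqref{eq:range} holds. Theorem \ref{thm:main} gives a system in which every dense set spans a function $f$, with coefficients of norm at most $1$, such that
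$$
\E\left[|f|^2;|f|\geq e^x\right]\geq\frac1{K_2\rho L_n}>\log^{-\rho/2}n.
$$
Let $\kappa=\|f\|_{\Phi_\alpha}$. Either $\kappa\geq e^{x/2}$, or $|f|/\kappa\geq e^{x/2}\geq u_0$ on $\{|f|\geq e^x\}$. In the second case,
$$
1\geq\E\,\Phi_\alpha(|f|/\kappa)\geq\frac{(x/2)^\alpha}{\kappa^2K_2\rho L_n}.
$$
Hence \eqref{eq:check} implies
\begin{equation}\label{eq:lowerK}
H_n(\omega)\geq x,\qquad\mathcal K_n(\omega)^2\geq c(\alpha,\rho)\,x^\alpha/L_n.
\end{equation}
It remains to choose $x$. In each case below, both $v$ and $x/v$ tend to infinity, so only the second condition in \eqref{eq:check} needs checking.
\vskip 0.125in
Suppose $\omega(x)=\min(x,x^\theta)$ with $0<\theta<1$. Take $x=(cL_n/\log L_n)^{1/\theta}$ with $c$ small. Then $v\log(x/v)\leq cL_n/\theta$, and \eqref{eq:lowerK} gives the lower bounds for this profile in both theorems.

Suppose $\omega(x)\leq\beta\log x$ for large $x$. Take $x=\exp(c\sqrt{L_n})$ with $c$ small. Then $v\log(x/v)\leq\beta c^2L_n$, and \eqref{eq:lowerK} proves Theorem \ref{thm:orlicz}(3).

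Suppose the condition on $\omega$ in Theorem \ref{thm:orlicz}(1) fails, and fix $\theta\in(0,1)$. There are arbitrarily large $x$ with $\omega(x)<x^\theta$. For such $x$, take $n=\lceil\exp\exp(x^{2\theta})\rceil$. Then $v\log(x/v)\leq x^\theta\log x=o(L_n)$. So $\mathcal K_n(\omega)^2\geq cL_n^{\alpha/(2\theta)-1}$ for infinitely many $n$. Since $\theta$ is arbitrary, no power of $L_n$ bounds $\mathcal K_n(\omega)$.

Finally, suppose there is no $p>2$ with $\omega(x)\geq(p-2)x$ for all $x$. Since $\omega(x)/x$ is non-increasing, it tends to zero. Fix any $C>0$ and take $x=CL_n$. Then
$$
v\log(x/v)=x\cdot\frac vx\log\frac xv=o(L_n).
$$
So $H_n(\omega)\geq CL_n$ for all large $n$. Hence $H_n(\omega)/L_n\to\infty$, which completes the proof.
\end{proof}

\end{document}
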